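# Ticks Instead of Sealed Bids: The Welfare Cost of Deterring Prover Cartels in Random ZKP Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Markets for zero-knowledge proofs (ZKPs) are exposed to provers who misreport capacity, create fake identities, and collude. The Prooφ market relies on hidden bids to make such attacks risky. We ask how much risk hidden bids can create.

We study a market with $n$ users and $n$ units of proving capacity. A cartel of provers with total capacity $M\le n/16$ is fixed first. Everyone else trades one unit, with i.i.d. values and i.i.d. costs whose densities lie in $[1/2,2]$. We show that a cartel of $O(n^{1/4})$ provers can profit in Prooφ with probability $0.99$ without seeing any other bid. Among all truthful, individually rational, budget-balanced mechanisms, the least expected welfare loss (on the worst such prior) that rules out such attacks is
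$$\Theta\!\left(\frac1n+\min\left\{\frac{M^4}{n^2},\ \frac{M^2}{n}\right\}\right).$$
The lower bound holds when every bid is sealed. The matching mechanism rounds the provers' price to a random grid and needs no encryption: with probability $0.99$, even a fully informed cartel has no profitable deviation.

## 1 Introduction

In a ZKP market, users pay specialized provers to generate proofs. Wang, Zhou, Yaish, Zhang, Fisch and Livshits [1] model this market as a double auction. Their mechanism, Prooφ, is budget-balanced and truthful in values and costs.

To handle other attacks, they keep provers from learning the other bids. They consider capacity misreports, fake users, and two kinds of colluding pairs. For each, they argue that *some* profile of the other bids makes the attack backfire, so an attacker who insists on a certain gain stays honest.

This guarantee does not say how likely the bad profile is, and it does not cover larger coalitions. Wang et al. leave a probabilistic model to future work. It is therefore open how large a cartel sealed bids can deter, and whether a different auction could deter a larger one.

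**This work.** We answer both questions, up to constant factors, for large markets with independent bids. Sealed bids leave Prooφ open to an almost riskless attack by $O(n^{1/4})$ provers. The same is true of every truthful, individually rational, budget-balanced mechanism whose welfare loss has the same order. We determine the loss needed to deter larger cartels, and show that hiding bids does not reduce its order.

### 1.1 Random ZKP Market Model

We add a prior to the model of [1]. The attackers and their types are fixed first, and the honest bids are then drawn independently. An attack *wins* if it strictly increases the attackers' joint utility.

We compare two requirements. *Weak deterrence* asks that no attack chosen without seeing the other bids wins with probability close to one. *Strong deterrence* asks that, with probability close to one, no winning attack exists at all.

### 1.2 The Tick Mechanism

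In Prooφ, one losing prover sets the price paid to all winners. We replace that price by a point of a random grid with spacing $\eta$.

> **Core mechanism of Tick**
>
> - Draw $u$ uniformly from $[0,\eta)$. The *grid* is $u+\eta\mathbb Z$.
> - Collect user fees $f_1\ge f_2\ge\cdots$ and prover bids $(s_j,p_j)$ of capacity and unit cost. Let $S(x)$ be the capacity offered at cost at most $x$, and let $D(x)$ be the number of fees that are at least $x$.
> - Let $a$ be the largest grid point with $S(a)<D(a)$, and let $q=S(a)$.
> - Every prover with $p_j\le a$ is allocated in full and is paid $a$ per task. The $q$ highest tasks are served, and each pays $b=f_{q+1}$.

Ties are broken in a fixed order. If there are no users, there is no trade.

**Example 1.** Let the fees be $0.9,0.8,0.7,0.6,0.55,0.2$, and let the provers bid $(2,0.1)$, $(1,0.3)$, $(1,0.45)$, $(2,0.8)$. Prooφ pays the first two provers $0.45$ per task. If the third prover bids $0.58$, they are paid $0.58$. With the grid $\{\ldots,0.15,0.4,0.65,\ldots\}$, Tick makes the same three trades and pays $0.4$ in both cases.

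### 1.3 The Cost of Deterring Cartels

For a cartel of total capacity $M$, put
$$W=\min\{M^2/\sqrt n,\ M\}.$$
Our main result (Corollary 8) is that weak and strong deterrence both cost $\Theta((1+W^2)/n)$ in expected welfare.

| Cartel capacity | Loss needed with all bids sealed | Loss of Tick with all bids public |
|---|---|---|
| $M\le n^{1/4}$ | $\Omega(1/n)$ | $O(1/n)$ |
| $n^{1/4}\le M\le n^{1/2}$ | $\Omega(M^4/n^2)$ | $O(M^4/n^2)$ |
| $n^{1/2}\le M\le n/16$ | $\Omega(M^2/n)$ | $O(M^2/n)$ |

**Where the exponent comes from.** Suppose $M\le\sqrt n$. Sealing leaves the clearing price uncertain within a window of width about $1/\sqrt n$. Take a cartel whose costs are spread over this window, and let every member overbid slightly. Wherever the price lands, the $h$ members just below it drop out.

These members give up about $h^2/(M\sqrt n)$ in total. The price rises by about $h/n$, which earns the remaining members about $Mh/n$. So the attack pays until $h\approx W$. To mask such a price change, a mechanism must misprice about $W$ traders by about $W/n$ each.

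**Scope.** The attack is reliable but its gain is small: we guarantee $\Omega(MW/n)$. It can also lose on rare profiles, so it does not contradict the propositions of [1]. For coalitions that contain real users, we prove a weaker positive result. With unit bids and $M\le c\sqrt n$, the same loss makes every attack fail with constant probability (Theorem 9).

## 2 Related Work

**Double auctions.** With unit capacities, Prooφ is the trade-reduction auction of McAfee [2], whose expected loss in our market is $O(1/n)$. Satterthwaite and Williams [3] show that this order is optimal. The term $1/n$ in our bound is therefore known. The dependence on $M$ is new, to our knowledge.

**Collusion resistance with high probability.** The closest work is by Goldberg and Hartline [4]. They show that exact resistance to collusion with side payments essentially forces posted prices. They then obtain resistance with high probability through randomized rounding [5]. Tick uses their rounding idea.

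Their argument makes it unlikely that a coalition *can* move the rounded quantity. In our market, that argument needs a tick containing at least about $M$ bids, which loses about $M^2/n$. We let the cartel move the price and show that doing so rarely *pays*. At $M=n^{1/4}$, this reduces the loss from $n^{-1/2}$ to $n^{-1}$.

Kremer and Nyborg [6] use discrete prices and quantities to limit underpricing in uniform-price auctions. Kudva, Dowling and Aswani [7] design auctions that use side information about collusion. We use no such information.

**Hidden information and coalition size.** Hartman, Segal-Halevi and Tao [8] measure how many other reports one agent must know to manipulate safely. Shi, Chung and Wu [9] study cryptography in transaction fee mechanisms. As in our work, their impossibility results hold with hidden bids and their mechanisms tolerate leaked bids. In voting with random preferences, the critical coalition size is of order $\sqrt n$; see [10]. Here it is $n^{1/4}$.

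## 3 Model

### 3.1 ZKP Market

**Roles.** There are $n$ users with one task each, and the provers have total capacity $n$. Values and unit costs lie in $[0,1]$. A *unit* is a task or a unit of capacity, and its *type* is its value or cost. Utilities are quasilinear. A mechanism serves exactly as many tasks as the capacity it allocates. *Welfare* is the value of the served tasks minus the cost of proving them.

**Clearing price.** Let $T$ and $T^+$ be the $n$-th and $(n+1)$-th smallest of the $2n$ true types. Call the $n$ smallest units *low* and the others *high*. The number of low prover units equals the number of high users, and we denote it by $k^*$. Welfare is maximized when these units trade.

### 3.2 Threat Model

**Coalitions.** A *coalition of size at most $M$* is a set of participants who own at most $M$ units, with arbitrary fixed types. It is a *cartel* if it contains only provers. A single prover of capacity $M$ is a cartel. Throughout, $1\le M\le n/16$.

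The other participants are *outsiders*. Each has one unit and bids truthfully. Their types are independent, with values drawn from $F$ and costs drawn from $G$. We assume that $F$ and $G$ are *smooth*, meaning that their densities on $[0,1]$ lie in $[1/2,2]$.

**Deviations.** A deviation replaces the coalition's bids by any finite list of user and prover bids with prices in $[0,1]$. This includes capacity misreports and both kinds of Sybil attack. The coalition may distribute the resulting allocation among its units as it likes.

A fake task has value $0$. Each assigned task beyond the coalition's true capacity costs it $1$, which corresponds to the refund for a missing proof in [1]. Equivalently, the coalition has unlimited *dummy* tasks of value $0$ and *dummy* capacity of cost $1$.

A deviation *wins* if it yields more than the sum of the members' truthful utilities, for the same outsiders and the same coins of the mechanism. It is *blind* if it depends on neither the outsiders' bids nor the coins.

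### 3.3 Desiderata

**Definition 1 (Admissibility).** A mechanism is *admissible* if it is a distribution over deterministic mechanisms that are individually rational, run no deficit, and make truthful values and costs dominant strategies.

An admissible mechanism may depend on $n$ and $M$, treat identities differently, and pay losing bidders.

**Definition 2 (Loss).** Consider $n$ truthful users and $n$ truthful unit provers with independent types from $F$ and $G$. The *loss* of a mechanism is the supremum, over smooth $F$ and $G$, of the expected difference between optimal and achieved welfare.

**Definition 3 (Deterrence).** Fix $\delta\in(0,1/2)$. A mechanism deters cartels of size $M$

- *weakly*, if no blind deviation wins with probability at least $1-\delta$;
- *strongly*, if with probability at least $1-\delta$ no deviation wins.

Each condition must hold for every cartel of size at most $M$ and all smooth $F,G$.

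Strong deterrence implies weak deterrence. It protects against a cartel that sees all bids and all coins.

## 4 Core Mechanism of Tick

We first show that Tick keeps the basic properties of Prooφ. We then bound its loss.

**Proposition 1.** *Tick is admissible, for arbitrary prover capacities.*

*Proof.* Since $D(a)\ge q+1$, we have $b\ge a$, so there is no deficit. It remains to show that each participant faces a take-it-or-leave-it price.

Fix a prover $j$ and the other bids. Let $a^*$ be the largest grid point $x$ with $S_{-j}(x)+s_j<D(x)$. If there is none, $j$ is never allocated. If $j$ bids $p\le a^*$, it is counted at every $x\ge a^*$, so $a=a^*$ and $j$ is allocated. If $j$ bids $p>a^*$, allocating it would require $a\ge p>a^*$ with $j$ counted at $a$. This contradicts the choice of $a^*$.

Fix a user $i$ and the other bids. Let $a^*$ now be the largest grid point $x\le1$ with $S(x)\le D_{-i}(x)$, and let $q^*=S(a^*)$. Every bid of $i$ leads to $a\le a^*$, and hence to $q\le q^*$. If $q^*=0$, the user is never served. Otherwise let $\tau\ge a^*$ be the $q^*$-th highest other fee. If $i$ ranks behind that bid, it is not served. If $i$ ranks ahead of it, then $D(a^*)>S(a^*)$. In that case $a=a^*$, and $i$ is served at price $\tau$. ∎

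Under truthful bids, $S(x)<D(x)$ for $x<T$ and $S(x)\ge D(x)$ for $x>T$. Hence, almost surely,
$$a=T-\eta\xi,\qquad \xi\text{ uniform on }(0,1)\text{ and independent of all types}.\tag{1}$$

The *configuration* consists of $T$ together with the position of each outsider: below, at, or above $T$. Call it *regular* if $T\in[1/8,7/8]$, at least $n/32$ outside provers lie below $T$, and at least $n/32$ outside users lie above $T$.

**Lemma 2.** *With or without a coalition, the configuration is regular except with probability $e^{-\Omega(n)}$. Given a regular configuration, the outsiders not at $T$ are independent, and each has density in $[1/2,32]$ on its side of $T$.*

*In particular, the number of outside provers in an interval $J\subseteq[0,T)$ is binomial with mean between $n|J|/64$ and $32n|J|$. The same holds for outside users in an interval $J\subseteq(T,1]$.*

*Proof.* Each outsider lies below $1/8$ with probability between $1/16$ and $1/4$. The event $T<1/8$ requires at least $15n/16$ outsiders there, while the expected number is at most $n/2$. The expected number of outside provers there is at least $15n/256>n/32$. Apply Hoeffding's inequality to both counts, and argue symmetrically above $7/8$.

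Conditioning on the configuration restricts each outsider independently to its side of $T$. For a regular configuration, that side has probability between $1/16$ and $1$. ∎

**Proposition 3.** *The loss of Tick is $O((1+n\eta)^2/n)$. The loss of Prooφ is $O(1/n)$.*

*Proof.* Irregular configurations contribute at most $ne^{-\Omega(n)}$, so fix a regular one.

Let $z$ be the number of provers with cost in $(a,T]$. Tick omits exactly these provers and the $z$ lowest high users. If $Y$ is the distance from $T$ to the highest of these users, the lost welfare is at most $z(\eta+Y)$.

The $k^*\ge n/32$ high users are independent of $z$ and have density at least $1/2$. Comparing with uniform order statistics gives $\mathbb E[Y\mid z]\le 2z/(k^*+1)$. Lemma 2 gives $\mathbb E z^2=O((1+n\eta)^2)$, and the first bound follows.

With unit capacities, Prooφ omits only the lowest high user and the highest low prover. By the same comparison, each is at expected distance $O(1/n)$ from $T$. ∎

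## 5 Cartels in a ZKP Market

### 5.1 A Blind Attack on Every Efficient Mechanism

An arbitrary mechanism might defend itself with personalized prices or rebates. We first show that a small loss leaves little room for either.

Consider an admissible mechanism with $n$ users and $n$ unit provers. By the standard characterization of truthful mechanisms [11], each trader $t$ has a threshold $\theta_t\in[0,1]$ and a rebate $R_t$. Both depend only on the other bids and the coins. A user trades when bidding above $\theta_t$, and a prover trades when bidding below it. Trade takes place at price $\theta_t$, and $R_t$ is paid to $t$ in any case. Individual rationality gives $R_t\ge0$.

Let $T_t$ be the $n$-th smallest of the other bids. Thus $T_t=T^+$ if $t$ is low, and $T_t=T$ if $t$ is high. Define the *pricing error*
$$e_t=|\theta_t-T_t|+R_t .$$
It does not depend on the bid of $t$.

**Lemma 4.** *Suppose the bids are drawn from smooth $F,G$, and the expected welfare loss on this prior is at most $L$. Then*
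$$\sum_t\mathbb E\,e_t\le 8\sqrt{nL}+4 .$$
*If $F$ and $G$ are uniform, then also $L=\Omega(1/n)$.*

*Proof.* Write $b_t$ for the bid of $t$, and let $g=T^+-T$. Call served users and idle provers *holders*. There are exactly $n$ holders, and welfare is the sum of their bids minus the sum of all costs. A trader is *misallocated* if it is a low holder or a high non-holder.

The two kinds of misallocated trader are equally many, say $m$ each. The realized loss $\mathcal L$ is the sum of the misallocated high bids minus the sum of the misallocated low bids. So $\mathcal L\ge mg$, and
$$\sum_{t\text{ misallocated}}|b_t-T_t|=\mathcal L+mg\le2\mathcal L .$$

Trader $t$ is misallocated whenever $b_t$ lies strictly between $\theta_t$ and $T_t$. Its bid is independent of both and has density at least $1/2$. Its expected contribution to the left side is therefore at least $\mathbb E(\theta_t-T_t)^2/4$. Hence $\sum_t\mathbb E(\theta_t-T_t)^2\le8L$, and Cauchy–Schwarz gives
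$$\sum_t\mathbb E|\theta_t-T_t|\le4\sqrt{nL}.\tag{2}$$

The number of working low provers minus the number of served low users is $k^*-m$. Since there is no deficit,
$$0\le\sum_tR_t\le\sum_{\text{served}}\theta_t-\sum_{\text{working}}\theta_t\le\sum_t|\theta_t-T_t|+(m-k^*)g.\tag{3}$$

To bound $g$, let $\sigma_t$ be the distance between the $(n-1)$-th and $n$-th smallest bids other than $b_t$. Then $\Pr[b_t=T]\ge\mathbb E\sigma_t/2$. Also, $\sigma_t=g$ for the $n-1$ lowest traders. Summing over $t$ gives $\mathbb Eg\le2/(n-1)\le4/n$. Since $m\le n$, the first claim follows from (2) and (3).

Inequality (3) also gives $k^*g\le\sum_t|\theta_t-T_t|+\mathcal L$. For uniform bids, $k^*$ and $g$ are independent, with means $n/2$ and $1/(2n+1)$. Thus $1/6\le4\sqrt{nL}+L$, which recovers the known bound of [3]. ∎

**Theorem 5.** *For every $\delta\in(0,1/2)$ there is a constant $C$ with the following property. Let $M\le n/16$, and let an admissible mechanism have loss $L$ with*
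$$W\ge C\,(1+\sqrt{nL}).$$
*Then there are smooth $F,G$, a cartel of at most $M$ unit provers, and a number $\Delta>0$ such that adding $\Delta$ to every member's cost bid gains at least $MW/(Cn)$ with probability at least $1-\delta$.*

*Proof.* Let $K=2/\sqrt\delta$ and $\varepsilon=10^{-6}$. Set
$$r=\max\Big\{\frac K{\sqrt n},\frac Mn\Big\},\quad \rho=\frac M{4rn},\quad \Delta=\frac{\varepsilon M}n,\quad h=n\rho\Delta,\quad \gamma=\frac h{100n}.$$
Then $\rho\le1/4$, $\gamma<\Delta/2$, $2\Delta\le r/4$, and $h\ge\varepsilon W/(4K)$. By taking $C$ large, we may assume that $h$, $M$ and $n$ are as large as needed. In particular, $r\le1/8$.

**Step 1: A random cartel.** Draw all $2n$ types uniformly. Each prover with cost in $I=[\frac12-r,\frac12+r]$ joins the cartel $\mathcal C$ independently with probability $\rho$. Overall, a prover joins with probability $\alpha=M/(2n)$.

In the truthful run, all bids are uniform. In the attacked run, the prover bids are i.i.d. with the smooth density
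$$\psi=1-\rho\mathbf 1_I+\rho\mathbf 1_{I+\Delta}.$$
So Lemma 4 applies to both runs. We mark the attacked run with primes. The membership of prover $j$ is independent of the other bids, and hence of $e_j$ and $e_j'$. Therefore $Z=\sum_{j\in\mathcal C}(e_j+2e_j')$ satisfies
$$\mathbb EZ\le3\alpha\,(8\sqrt{nL}+4)\le\frac{12M}n(1+\sqrt{nL}).\tag{4}$$

**Step 2: Typical events.** Let $x=T^+$ in the truthful run. Consider the following events.

1. $|x-\frac12|\le r/2$, and at least $n/4$ provers are low.
2. $|\mathcal C|\le M$, and at least $M/32$ members have cost at most $\frac12-\frac{3r}4$.
3. At least $h/16$ members have cost in $(x-\Delta/2,x)$. At most $10h$ members have cost in $(x-2\Delta,x)$. At most $h/20$ types lie in $(x,x+\gamma]$.

Since $x$ has the $\mathrm{Beta}(n+1,n)$ distribution, $\mathbb E(x-\frac12)^2\le1/(4n)$. The first part of event 1 therefore fails with probability at most $1/K^2=\delta/4$. The number of low provers is hypergeometric with mean $n/2$. The two counts in event 2 are binomial with means $M/2$ and $M/16$.

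For event 3, condition on $x$, its owner, and the set of low traders, and assume event 1. Then $x\in[7/16,9/16]$ and $(x-2\Delta,x)\subseteq I$. The other types are independent and uniform on their sides of $x$. So the three counts are binomial, with means at least $h/8$, at most $5h$, and at most $h/40$, respectively.

By Chernoff bounds, all three events hold with probability at least $1-\delta/2$. Assume that they hold.

**Step 3: The clearing price rises.** Members with cost in $(x-\Delta/2,x)$ now bid above $x+\gamma$. The number of attacked bids that are at most $x+\gamma$ is thus at most
$$n+1+h/20-h/16<n .$$
Hence $T_j'>x+\gamma$ for every $j$, whereas $T_j\le x$.

**Step 4: The cartel gains.** The truthful utility of member $j$ is
$$(\theta_j-p_j)^++R_j\le(x-p_j)^++e_j .$$
Define
$$\varphi_j(\theta)=\min\{(\theta-p_j)^+,\ 2(\theta-p_j-\Delta)^+\}.$$
In the attacked run, $j$ earns at least $\theta_j'-p_j$ if $\theta_j'>p_j+\Delta$, and at least $0$ otherwise. So it earns at least $\varphi_j(\theta_j')$. Since $\varphi_j$ is nondecreasing and $2$-Lipschitz, this is at least $\varphi_j(x+\gamma)-2e_j'$.

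The difference $\varphi_j(x+\gamma)-(x-p_j)^+$ equals $\gamma$ if $p_j\le x-2\Delta$. By events 1 and 2, at least $M/32$ members satisfy this condition. The difference is at least $-2\Delta$ if $x-2\Delta<p_j<x$, and it is nonnegative if $p_j\ge x$. The total gain is therefore at least
$$\frac{\gamma M}{32}-20\Delta h-Z=\frac{hM}n\Big(\frac1{3200}-20\varepsilon\Big)-Z\ \ge\ \frac{hM}{4000n}-Z .$$
By (4) and Markov's inequality, $Z>hM/(8000n)$ has probability $O((1+\sqrt{nL})/h)$. This is at most $\delta/2$ for large $C$.

So, with probability at least $1-\delta$, we have $|\mathcal C|\le M$ and a gain of at least $hM/(8000n)\ge MW/(Cn)$. By averaging, some fixed choice of members and costs achieves this probability conditionally. Given that choice, the outside users are uniform. The outside provers are i.i.d. with the smooth density $(1-\rho\mathbf 1_I)/(1-\alpha)$. ∎

By Proposition 3, Theorem 5 applies to Prooφ with $M=O_\delta(n^{1/4})$. The attack uses no fake identities, reports true capacities, and delivers every proof. Encrypting bids, fixing capacities, and slashing all leave it unaffected.

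**Remark (efficiency on one prior).** For $M\le n^{1/3}$, Theorem 5 holds even if $L$ bounds the loss only on the uniform prior.

Indeed, the prior $\psi$ was used only to bound $\sum_{j\in\mathcal C}e_j'$. Given the attacked bids, a prover bidding $v$ is a member independently with probability $\rho\mathbf 1_{I+\Delta}(v)/\psi(v)$. Apply this labeling rule to uniform bids. By Lemma 4, the expected sum of the members' errors is then at most $2\alpha(8\sqrt{nL}+4)$.

The likelihood ratio of the attacked bids to uniform bids has second moment $(1+2\rho^2\Delta)^n\le e^2$, because $n\rho^2\Delta\le M^3/n\le1$. By Cauchy–Schwarz, an event of probability $\pi$ under uniform bids has probability at most $e\sqrt\pi$ under attacked bids. So the Markov bound carries over with a larger $C$.

### 5.2 Mitigation: A Random Tick

We now show that Tick deters cartels strongly. Write $w=n\eta$. For a coalition, define
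$$\Lambda(x)=\sup_{d>0}\frac{\#\{\text{its real units with type in }[x-d,x+d]\}}d .$$
Let $k$ be its real capacity of cost at most $T$, minus the number of its tasks of value above $T$. The *net sale* $y$ of a deviation is the number of tasks assigned to the coalition, minus the number of its user bids that are served.

The next lemma says that the coalition's types rarely crowd around the clearing price, and that raising the price requires a large cut in net sales.

**Lemma 6.** *Fix a coalition of size at most $M$, and let $\lambda>0$ and $\beta\in(0,1)$.*

*(a) We have $\Pr[\Lambda(T)>\lambda]=O(M\sqrt n/\lambda+M/\sqrt n)$. If $\Lambda(T)\le\lambda$, then any $m$ real units of the coalition have total distance at least $m^2/(2\lambda)$ from $T$.*

*(b) Except with probability $\beta+\sum_{i\ge1}e^{-\beta wi/512}+e^{-\Omega(n)}$, every deviation that moves the provers' price in Tick from $a$ to $a+i\eta$, with $i\ge1$, satisfies*
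$$y\le k-\beta wi/128 .$$

*Proof.* (a) Let $A=\{x\in[1/8,7/8]:\Lambda(x)>\lambda\}$. The Hardy–Littlewood maximal inequality for a measure of mass at most $M$ [12, Theorem 7.4] states that $A$ has Lebesgue measure $O(M/\lambda)$.

Fix $x\in[1/8,7/8]$. The number of outside users below $x$ is binomial, with $\Omega(n)$ trials and success probability in $[1/16,15/16]$. So the number of outsiders below $x$ takes any given value with probability $O(1/\sqrt n)$. This remains true if one outsider is omitted.

An outsider of type $x$ is at $T$ only if the number of other outsiders below $x$ takes one specific value. Integrating over $x\in A$ and summing over outsiders gives probability $O(\sqrt n\,|A|)$. A type shared by $s$ coalition units equals $T$ only if the number of outsiders below it takes one of $s$ values. These types contribute $O(M/\sqrt n)$ in total. Lemma 2 handles $T\notin[1/8,7/8]$.

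For the second claim, the $i$-th nearest unit is at distance at least $i/\lambda$ from $T$.

(b) Assume that the configuration is regular and that $\xi\le1-\beta$ in (1). Then the interval $(T,a+i\eta)$ has length at least $\beta\eta i$. No price above $1$ can be selected, so suppose $a+i\eta\le1$. By Lemma 2 and a Chernoff bound, the interval contains at least $\beta wi/128$ outside users, except with probability $e^{-\beta wi/512}$.

The net sale $y$ equals the number of served outside users minus the number of working outside provers. At price $a+i\eta$, every served user bids at least $a+i\eta$, and every outside prover of cost at most $T$ works. Hence
$$y\le\#\{\text{outside users}>T\}-\#\{\text{outside provers}\le T\}-\beta wi/128 .$$
At least $n$ units have type at most $T$. So the whole market has no more users above $T$ than capacity at or below $T$. The difference of the two counts is therefore at most $k$. ∎

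**Theorem 7.** *For every $\delta\in(0,1/2)$ there is a constant $C$ with the following property. For $n\ge C$ and $M\le n/16$, Tick with $\eta=C(1+W)/n$ strongly deters cartels of size $M$. Its loss is $O_\delta((1+W^2)/n)$.*

*Proof.* The loss bound is Proposition 3. Take $\beta=\delta/4$. For large $C$, the conclusion of Lemma 6(b) holds with probability at least $1-\delta/2$. Assume that it holds.

List the costs of the cartel's units as $c_1\le c_2\le\cdots$, continuing with dummy units of cost $1$. Its truthful utility is $U=\sum_t(a-c_t)^+$.

Consider a deviation with prover price $a'$ and net sale $y$, in which $z$ fake tasks are served. We may assume that some trade occurs, so $a'\ge0$. The cartel is assigned $y+z$ tasks, and it pays at least $a'$ for each served fake task. Its utility satisfies
$$U'\le\sum_{t\le y+z}(a'-c_t)-za'\le\sum_{t\le y}(a'-c_t),$$
where the last sum is empty if $y\le0$. Thus the deviation cannot win if $a'\le a$ or $y\le0$. What remains is $a'=a+i\eta$ with $i\ge1$ and
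$$0<y\le k-\beta wi/128.\tag{5}$$

By Lemma 6(a), there are $K$ and $c\le1$, depending only on $\delta$, such that $\Pr[\Lambda(T)>KM\sqrt n]\le\delta/2$ whenever $M\le c\sqrt n$.

**Case 1: $M>c\sqrt n$.** Then $W\ge cM$. For large $C$ we have $\beta w/128\ge M\ge k$, so (5) is impossible.

**Case 2: $M\le c\sqrt n$.** Assume also that $\Lambda(T)\le KM\sqrt n$. We have $U\ge\sum_{t\le k}(a-c_t)$, and $c_t\le T<a'$ for $t\le k$. Lemma 6(a) gives
$$U'-U\le k(a'-a)-\sum_{y<t\le k}(a'-c_t)\le\frac{Mwi}n-\frac{(\beta wi/128)^2}{2KM\sqrt n}.$$
This is at most $0$ for every $i\ge1$ once $w\ge2^{15}K\beta^{-2}M^2/\sqrt n$, which holds for large $C$. ∎

### 5.3 The Tight Trade-off

**Corollary 8.** *Fix $\delta\in(0,1/2)$. For all sufficiently large $n$ and all $1\le M\le n/16$, the least loss of an admissible mechanism that deters cartels of size $M$ is*
$$\Theta_\delta\!\left(\frac1n+\min\left\{\frac{M^4}{n^2},\ \frac{M^2}n\right\}\right).$$
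*This holds for both weak and strong deterrence.*

*Proof.* Theorem 7 gives the upper bound for strong deterrence. Under weak deterrence, Theorem 5 gives $W<C(1+\sqrt{nL})$, and Lemma 4 gives $nL=\Omega(1)$. Hence $1+W^2=O_\delta(nL)$. ∎

### 5.4 Collusion with Users

Tick protects the provers' price, but a coalition with real users can try to lower the users' price. We therefore choose the protected side at random.

The *mirror image* of Tick exchanges the roles of users and provers. It selects the smallest grid point $\tilde b$ with $D(\tilde b)<S(\tilde b)$, and serves all users bidding at least $\tilde b$ at that price. The $D(\tilde b)$ cheapest provers work and are paid the next lowest cost.

*Two-sided Tick* accepts only unit bids, and runs Tick or its mirror image with probability $1/2$ each. A larger prover submits several unit bids and is treated as a coalition. By symmetry, the mechanism is admissible for unit traders and satisfies the loss bound of Proposition 3.

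**Theorem 9.** *There are absolute constants $c,C,n_0>0$ with the following property. Let $n\ge n_0$ and $M\le c\sqrt n$, and run two-sided Tick with $\eta=C(1+W)/n$. Fix smooth $F,G$ and a coalition of users and provers of size at most $M$. Every deviation, even one that depends on all bids, fails to win with probability at least $c$, provided it does not depend on the coins.*

The proof is in Appendix A. A cartel is a special case of a coalition, so Theorem 5 and Lemma 4 show that the order of the loss is optimal for this guarantee too.

## 6 Conclusions and Future Work

In smooth random markets, sealed bids do not protect Prooφ against cartels of order $n^{1/4}$. For cartels of any capacity up to $n/16$, a random tick with public bids achieves the best order of loss that any admissible sealed-bid mechanism can achieve.

**Future work.** Our positive results fix the coalition before the honest bids are drawn. Encryption may still be useful for preventing recruitment after the bids are known. For coalitions with real users, we prove only a small constant probability of failure, and the cost of strong deterrence remains open. Our probabilistic analysis also assumes that honest provers have unit capacity, and we have not optimized the constants.

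## Appendix A: Proof of Theorem 9

We first show that a winning deviation must leave the rounded price unchanged and improve the other price. We then show that one list of bids cannot always do this in both versions of the mechanism.

Let $s=2^{-22}$, $\delta=s/2048$ and $\beta=\delta/4$. Put $\lambda=KM\sqrt n$. By Lemma 6(a), we can choose $K$ large and then $c\le\delta$ small so that
$$\Pr[\Lambda(T)>\lambda]\le\delta/4\qquad\text{and}\qquad\lambda\le n/2048 .$$
Finally, take $C$ and then $n_0$ sufficiently large.

**Step 1: A necessary condition for winning.** We claim that, with probability at least $1-\delta$, every winning deviation in Tick has prices $a'=a$ and $b'<b$.

By Lemmas 2 and 6 and Chernoff bounds, the following all hold with probability at least $1-\delta$.

- The configuration is regular, $\Lambda(T)\le\lambda$, and the conclusion of Lemma 6(b) holds.
- For each $i\ge1$ with $a-i\eta\ge0$, the interval $(a-i\eta,a]$ contains at least $wi/128$ outside provers.
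- The interval $(a,T)$ contains at most $64w$ outside provers, and $(T,T+2^{14}\eta]$ contains at least $128w$ outside users.

Assume these events. Since $\Lambda(T)$ is finite, no coalition unit has type $T$.

For every $x\in(a,T)$ we have $D(x)>S(x)\ge q$, so $b\ge T$. The number of unserved high users equals the number of prover units in $(a,T]$. This is at most $64w+\lambda\eta+1<128w$, so $b\le T+2^{14}\eta$.

Let $\Pi=\sum(T-p)^++\sum(f-T)^+$, summed over the coalition's capacity units and tasks. Its truthful utility is
$$U=\sum(a-p)^++\sum(f-b)^+\ge\Pi-2^{14}M\eta .$$

A deviation cannot win if it leads to no trade, or if $a'\le a$ and $b'\ge b$. Two cases remain to be excluded.

- **$a'=a+i\eta$ with $i\ge1$.** Lemma 6(b) gives $y\le k-\beta wi/128$.
- **$a'=a-i\eta\ge0$ with $i\ge1$, and $b'<b$.** The truthful net sale is at least $k-\lambda\eta$. Every outside user who was served is still served, and at least $wi/128$ fewer outside provers work. So $y\ge k+wi/256$.

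In both cases, $|y-k|\ge m:=\beta wi/256$ and $(a'-T)(y-k)\le0$.

Call a coalition unit, real or dummy, *misused* if it trades although it would not want to at price $T$, or does not trade although it would want to. At least $|y-k|$ units are misused. Since $b'\ge a'$,
$$U'\le\Pi+(a'-T)y-\sum_{\text{misused}}|\text{type}-T| .$$
The middle term is at most $(a'-T)k\le M(i+1)\eta$.

Either at least $m/2$ real units are misused, and Lemma 6(a) applies, or at least $m/2$ dummy units are misused, each at distance at least $1/8$ from $T$. Therefore
$$U'-U\le\frac{2^{15}Mwi}n-\min\Big\{\frac{m^2}{8\lambda},\ \frac m{16}\Big\}.$$
The right side is at most $0$ when $w\ge2^{34}K\beta^{-2}M^2/\sqrt n$ and $n\ge2^{27}M/\beta$. Both hold by the choice of $C$ and $n_0$. This proves the claim.

The model is unchanged by exchanging users and provers and replacing each type $x$ by $1-x$. So in the mirror image, with probability at least $1-\delta$, every winning deviation keeps $\tilde b$ and strictly raises the provers' price.

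In either version, call a deviation *effective* if it meets the corresponding necessary condition.

**Step 2: The two conditions conflict.** Fix all types and the submitted bids, and let $S',D'$ be the submitted supply and demand. Sort the true types of the whole market as $p_1\le\cdots\le p_n$ and $f_1\ge\cdots\ge f_n$. Put
$$J_q=(p_q,p_{q+1}),\qquad \tilde J_q=(f_{q+1},f_q).$$
Suppose that $f_{q+1}$ belongs to an outsider.

If the deviation is effective in Tick for some $a\in J_q$, it lowers the users' price below $f_{q+1}$. This means $D'(f_{q+1})\le S'(a)$. If it is effective in the mirror image for some $\tilde b\in\tilde J_q$, then similarly $S'(p_{q+1})\le D'(\tilde b)$. Together these would give
$$D'(f_{q+1})\le S'(a)\le S'(p_{q+1})\le D'(\tilde b)\le D'(f_{q+1})-1,$$
where the last step uses the outsider's bid $f_{q+1}<\tilde b$. This is a contradiction. So the deviation is ineffective on all of $J_q$ or on all of $\tilde J_q$.

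**Step 3: The conflicts have constant probability.** Given the types, $a$ is uniform on $(T-\eta,T)$ and $\tilde b$ is uniform on $(T^+,T^++\eta)$. Call $q$ *good* if $J_q$ and $\tilde J_q$ lie in these respective intervals, both have length at least $s/n$, and $f_{q+1}$ belongs to an outsider.

Given a regular configuration, count the pairs of outside provers in $(T-\eta,T)$ that are within $s/n$ of each other. Add the number of such pairs of outside users in $(T,T+\eta)$. By Lemma 2, the expected total is at most
$$2n^2(32\eta)(32s/n)=w/2048 .$$
By Markov's inequality and Chernoff bounds, the following all hold with probability at least $1/2$.

- There are at most $w/512$ such pairs, and $\Lambda(T)\le\lambda$.
- At least $w/128$ outside provers lie in $(T-\eta,T)$.
- At least $w/128$ outside users lie in $(T,T+\eta)$.

On this event, the $\lfloor w/128\rfloor-1$ indices just below $k^*$ satisfy both inclusions. Discard those for which an endpoint of $J_q$ or $\tilde J_q$ belongs to the coalition or equals $T$. There are at most $2(\lambda\eta+1)\le w/1024+2$ of them. At most $w/512$ of the rest have an interval shorter than $s/n$. So at least $w/256$ indices are good.

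The intervals $J_q$ are pairwise disjoint, and so are the intervals $\tilde J_q$. By Step 2, on this event the deviation is ineffective with probability at least
$$\frac12\cdot\frac w{256}\cdot\frac{s/n}\eta=\frac s{512}$$
over the coins. Overall, it is ineffective with probability at least $s/1024=2\delta$. By Step 1, it fails to win with probability at least $\delta\ge c$. ∎
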